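\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib,times}

\newcommand{\indep}{\mbox{$\,\perp\!\!\!\perp\,$}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\halm}{\hspace*{\fill}$\Box$\par}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\newtheorem{cor}{Corollary}
\newtheorem{expl}{Example}
\newenvironment{ex}{\begin{expl}\rm}{\halm\end{expl}}
\newenvironment{proof}{\noindent{\bf Proof. }}{\halm\vspace{\baselineskip}}

\begin{document}

\title{\bf The Order of Mechanistic Interaction\\ under Multiplicative Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We ask how many causal factors must act together in one mechanism
to explain a given dependence of risk on $n$ factors, when arbitrary
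unobserved heterogeneity is allowed. We answer this question exactly for the
multiplicative risk model, with any number of continuous or categorical
factors. Let $p_i=1-1/\RR_i$ be the attributable fraction of factor $i$, where
$\RR_i$ is the relative risk between its extreme levels. The answer is
$\lceil\sum_i p_i\rceil$ if the mechanisms are unrestricted, and
$1+\lceil\sum_i p_i-\min_i p_i\rceil$ if they are monotone. The lower bounds
come from versions, for every order, of the excess risk and superadditivity
tests. For the upper bounds we construct populations that reproduce every risk
exactly and contain no larger mechanism, so that no test can establish more.
The same formulas hold for main-effects logistic and proportional hazards
models when the outcome is sufficiently rare.
\end{abstract}

\section{Introduction}

Suppose that the probability of an event responds to $n$ causal factors, and
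that a log-linear regression with main effects only describes this response
perfectly. Such a finding is usually reported as absence of interaction. We
are interested in what it says about mechanism. For example, if twenty-five
genetic variants each multiply the risk of a disease by $1.25$, could the
disease always arise through processes that involve two or three of them?

For two binary factors, with risks $R(x_1,x_2)$, the situation is well
understood. Excess risk, $R(1,1)>R(1,0)+R(0,1)$, shows that some mechanism
involves both factors. When effects are monotone, so does superadditivity,
$R(1,1)+R(0,0)>R(1,0)+R(0,1)$ \citep{VR2008}. \citet{BD2013}, hereafter BD,
established these criteria in a fully stochastic framework that admits
continuous factors and an unobserved context, and named higher-order
interaction as a direction for further work. \citet{VR2012} give sufficient
conditions for interaction among any given set of binary factors. In our
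example their conditions detect pairs, but no triple.

We study the {\em order\/} of a risk surface: the least $k$ for which it could
be produced by mechanisms that each involve at most $k$ of the factors. Under
the multiplicative model, let $\RR_i$ be the ratio of highest to lowest risk
over the range of factor $i$, and let $p_i=1-1/\RR_i$. Our main theorem gives
the order as follows.
\begin{align}
\intertext{\em Unrestricted mechanisms:}
k&=\Big\lceil \sum_i p_i\Big\rceil. \label{f1}\\
\intertext{\em Monotone mechanisms:}
k&=1+\Big\lceil \sum_i p_i-\min_i p_i\Big\rceil. \label{f2}
\end{align}
In the example, some mechanism must involve at least five variants, and at
least six if mechanisms are monotone. No amount of data on the risks could
establish a larger number.

The difficulty lies in this last assertion. Multiplicative risks have an
obvious explanation, in which a susceptible individual requires factor $i$
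with probability $p_i$, independently over $i$. That explanation uses
mechanisms of every size up to $n$. We show that all those above
\eqref{f1} or \eqref{f2} can be dispensed with, without changing any risk.

Sections~\ref{notation} and \ref{null} define the order.
Section~\ref{obsid} gives the tests and the main theorem, and
\S\,\ref{constr} the two constructions on which that theorem rests. Examples
follow in \S\,\ref{examples}, and earlier work is discussed in
\S\,\ref{related}.

\section{Assumptions and notation}
\label{notation}

We use the framework of BD. The outcome $Y$ is binary. The causal factors
$X=(X_1,\dots,X_n)$ take values in
${\cal X}={\cal X}_1\times\dots\times{\cal X}_n$, where each ${\cal X}_i$ is a
set of real numbers. The regime indicator $\sigma$ equals $x$ when $X$ is set
to $x$ by intervention, and $\emptyset$ under passive observation. The context
$W=(C,U)$ has an observed part $C$ and an unobserved part $U$. We write
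\[
\pi_w(x):=P(Y=0\mid W=w,\ \sigma=x),
\]
and adopt the following two causal conditions from BD.

\begin{condition}\label{c1}
$Y\indep\sigma\mid(X,W)$.
\end{condition}
\begin{condition}\label{c2}
$U\indep(X,\sigma)\mid C$.
\end{condition}

We fix a stratum of $C$ and omit it from the notation. The conditions imply
that the {\em risk surface\/} $R(x):=P(Y=1\mid X=x,\sigma=\emptyset)$
satisfies
\begin{equation}\label{mix}
R(x)=1-\E\{\pi_U(x)\}.
\end{equation}
We regard $R$ as given on the whole of $\cal X$, and require \eqref{mix} at
every $x$. The nature and distribution of $U$ are unrestricted.

We put $[n]=\{1,\dots,n\}$ and $x_S=(x_i:i\in S)$, and write $S+i$ and $S-i$
for the addition and removal of an element. Vectors are ordered
coordinatewise. A {\em mixture\/} of functions is the pointwise expectation of
a random function.

\section{No mechanistic interaction beyond order $k$}
\label{null}

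\subsection{Null hypotheses}

The hypothesis $H_k$ states that, for every $u$,
\begin{equation}\label{Hk}
\pi_u(x)=\prod_{S\subseteq[n],\ |S|\le k}\lambda_{uS}(x_S),
\end{equation}
where each $\lambda_{uS}(x_S)$ lies in $[0,1]$ and is measurable in $u$. Thus,
in each context, $Y=0$ when a number of independent mechanisms all fail, and no
mechanism is affected by more than $k$ factors. The hypothesis $H_k^+$ requires
in addition that each $\lambda_{uS}$ be non-increasing. For $n=2$ and $k=1$,
\eqref{Hk} is the ``noisy OR'' point null hypothesis of BD, and $H_1^+$ adds
their condition that effects be positive.

Say that $f:{\cal X}\to\{0,1\}$ has {\em width\/} at most $k$ if, whenever
$f(x)=1$, there is a set $S$ with $|S|\le k$ such that $f=1$ at every point
agreeing with $x$ on $S$. We call $S$ a {\em witness\/} at $x$. Under
\eqref{Hk}, take variables $V_S$ uniform on $(0,1)$, independent of each other
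and of $U$, and say that mechanism $S$ {\em fires\/} at $x$ if
$V_S>\lambda_{US}(x_S)$. The indicator that some mechanism fires has width at
most $k$ and expectation $R(x)$. Under $H_k^+$ it is also non-decreasing.

Conversely, if $f$ has width at most $k$, then $1-f$ has the form \eqref{Hk}.
Take $\lambda_S(x_S)=0$ if $S$ is a witness at $x$, and $1$ otherwise. These
functions are non-increasing if $f$ is non-decreasing. We can therefore build
models satisfying $H_k$ or $H_k^+$ by letting the context select such an $f$.

\subsection{Order of mechanistic interaction}

\begin{definition}
The {\em order\/} $\ord(R)$ of a risk surface $R$ is the least $k$ such that
\eqref{mix} holds for some distribution of $U$ and some family $(\pi_u)$
satisfying $H_k$. For non-decreasing $R$, the {\em monotone order\/}
$\ord^+(R)$ is defined in the same way from $H_k^+$.
\end{definition}

Both orders are at most $n$. Any representation \eqref{mix} can be combined
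with any observational distribution of $X$ to give a model obeying
Conditions~\ref{c1} and \ref{c2}. Hence knowledge of the distribution of
$(X,Y)$, in all regimes, refutes $H_k$ exactly when $k<\ord(R)$, and refutes
$H_k^+$ exactly when $k<\ord^+(R)$.

\section{Observational identification of the order}
\label{obsid}

\subsection{Tests of every order}

Fix $x,x'\in{\cal X}$. For $Z\subseteq[n]$, let $R_Z$ be the risk at the point
with coordinates $x_i'$ for $i\in Z$ and $x_i$ otherwise. Thus
$R_\emptyset=R(x)$, while $R_i$ and $R_{ij}$ result from changing one or two
factors. We use the same notation for other functions on $\cal X$.

\begin{theorem}\label{tests}
Under $H_k$, for all $x,x'$,
\begin{equation}\label{t1}
\sum_i(R_\emptyset-R_i)\le kR_\emptyset.
\end{equation}
Under $H_k^+$, for all $x'\le x$ and every $j$,
\begin{equation}\label{t2}
\sum_{i\ne j}(R_\emptyset-R_i-R_j+R_{ij})\le(k-1)(R_\emptyset-R_j).
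\end{equation}
\end{theorem}

\begin{proof}
By linearity it is enough to consider a function $f$ of width at most $k$.
If $f_\emptyset=0$, the left side of \eqref{t1} is at most $0$. If
$f_\emptyset=1$, only the members of a witness at $x$ contribute to it, each at
most $1$.

For \eqref{t2}, let $f$ be non-decreasing. The $i$th summand is
$(f_\emptyset-f_j)-(f_i-f_{ij})\le f_\emptyset-f_j$. This settles the case
$f_\emptyset=f_j$. Otherwise $f_\emptyset=1$ and $f_j=0$, so a witness $S$ at
$x$ contains $j$. For $i\notin S$ we have $f_i=1$ and $f_{ij}\le f_j=0$, and the
summand vanishes. At most $k-1$ summands remain, each at most $1$.
\end{proof}

For $n=2$ and $k=1$, violation of \eqref{t1} is excess risk, and violation of
\eqref{t2} is superadditivity. Both tests depend only on relative risks.

If the factors are mutually independent in the observational regime, the tests
also apply after each has been dichotomised at a threshold. To see this, draw
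$x_i$ from the distribution of $X_i$ above its threshold and $x_i'$ from that
below, all independently, and average the inequalities.

\subsection{Main theorem}

Let $r_i\ge0$ be a non-constant function on ${\cal X}_i$ with $\sup r_i=1$, and
put
\[
p_i:=1-\inf r_i\in(0,1],\qquad s:=\sum_ip_i,\qquad p_{\min}:=\min_ip_i.
\]
Factors with no effect on risk are left out.

\begin{theorem}\label{main}
Let $R(x)=R^*\prod_ir_i(x_i)$, where $0<R^*\le1$. Then
\[
\ord(R)=\lceil s\rceil.
\]
If every $r_i$ is non-decreasing, then also
\[
\ord^+(R)=1+\lceil s-p_{\min}\rceil.
\]
Moreover, such a surface is compatible with $H_k$ (resp., $H_k^+$) if and only
if it satisfies all the inequalities \eqref{t1} (resp., \eqref{t2}).
\end{theorem}

\begin{proof}
Let $x,x'$ vary so that $r_i(x_i)\to1$ and $r_i(x_i')\to1-p_i$ for all $i$. If
the $r_i$ are non-decreasing, then eventually $x'\le x$. In the limit,
\eqref{t1} gives $s\le k$, and \eqref{t2} gives $p_j(s-p_j)\le(k-1)p_j$ for
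every $j$. This proves the lower bounds. All the assertions will follow once
these bounds are shown to be attained.

Define, on $\{0,1\}^n$,
\begin{equation}\label{M}
M_p(\xi):=\prod_i\{1-p_i(1-\xi_i)\}.
\end{equation}
By Theorem~\ref{free} below, $M_p=\E(f)$ for a random function $f$ of width at
most $\lceil s\rceil$. By Theorem~\ref{mono}, we may instead take $f$
non-decreasing, of width at most $1+\lceil s-p_{\min}\rceil$.

Let $T_1,\dots,T_n$ be uniform on $(0,1)$ and let $I$ be Bernoulli with mean
$R^*$, all independent of each other and of $f$. Let $\xi_i(x_i)$ be the
indicator of $p_iT_i<r_i(x_i)-1+p_i$. Then
$\E[1-p_i\{1-\xi_i(x_i)\}]=r_i(x_i)$, whence
\[
R(x)=\E\big[I\,f\{\xi_1(x_1),\dots,\xi_n(x_n)\}\big].
\]
The function inside the expectation has no greater width than $f$, and is
non-decreasing if $f$ and the $r_i$ are. The context $U=(I,T_1,\dots,T_n,f)$
therefore gives the required model.
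\end{proof}

\noindent{\bf Comment}. The two formulas differ by at most $1$. So any
intermediate assumption, such as monotonicity in only some of the factors, or
monotonicity of $\pi_u$ but not of each $\lambda_{uS}$, leads to one of these
two values.

\medskip
The next result covers multiplicative odds and multiplicative cumulative
hazard. The $p_i$ are now computed from odds ratios or hazard ratios.

\begin{cor}\label{links}
Let $R(x)=\psi\{L\prod_ir_i(x_i)\}$, where $L>0$ and either $\psi(v)=v/(1+v)$
or $\psi(v)=1-e^{-v}$. Put $R^*=\psi(L)$ and $\eta=\max(0,1-2R^*)$. Then
\[
\lceil\eta s\rceil\le\ord(R)\le\lceil s\rceil,
\]
and, if every $r_i$ is non-decreasing,
\[
1+\lceil\eta(s-p_{\min})\rceil\le\ord^+(R)\le1+\lceil s-p_{\min}\rceil.
\]
In particular, \eqref{f1} and \eqref{f2} are exact for all sufficiently small
$R^*$.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{main} gives $\prod_ir_i(x_i)=\E\{f(x)\}$, with $f$ of
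the required width, and non-decreasing in the monotone case. Take independent
copies $f^{(1)},f^{(2)},\dots$ and an independent count $N$ with mean $L$. Then
$\E\prod_{l\le N}\{1-f^{(l)}(x)\}=1-R(x)$, if $N$ is geometric on
$\{0,1,\dots\}$ for the first $\psi$, and Poisson for the second. A product of
functions of the form \eqref{Hk} is again of that form, and monotonicity is
preserved. This gives the upper bounds.

The lower bounds are trivial if $\eta=0$, so suppose $R^*<1/2$. For
$0\le v\le L$ and $q=1-p\in[0,1]$ we claim that
\begin{equation}\label{psi}
q\psi'(qv)/\psi'(v)\le1-\eta p.
\end{equation}
For the first $\psi$ we have $v<1$, and the left side equals
\[
1-p\,\frac{1-qv^2}{(1+qv)^2}\le1-p\,\frac{1-v}{1+v}=1-p\{1-2\psi(v)\}.
\]
For the second it equals $qe^{pv}\le q\{1+p(e^v-1)\}\le1-p(2-e^v)$, and
$e^v\le1/(1-R^*)\le1+2R^*$. This proves \eqref{psi}.

Pass to the same limit as in Theorem~\ref{main}, so that
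$R_Z=\psi\{L\prod_{i\in Z}(1-p_i)\}$. Multiply \eqref{psi}, with $p=p_i$, by
$\psi'(v)$, and integrate over $[0,L]$ and over $[(1-p_j)L,L]$. We obtain
\[
R_i\le(1-\eta p_i)R_\emptyset,\qquad
R_i-R_{ij}\le(1-\eta p_i)(R_\emptyset-R_j).
\]
Since $R_\emptyset>R_j$, \eqref{t1} and \eqref{t2} give $\eta s\le k$ and
$\eta(s-p_j)\le k-1$ respectively.
\end{proof}

\subsection{Typical cases}

The order concerns the largest mechanism in the population, which might
account for few cases. The next result shows that, when the attributable
fractions have a large sum, nearly all cases need a large mechanism. It holds
at any exposure profile $x$, and tolerates departures from multiplicativity.

\begin{theorem}\label{typical}
Consider any model of the form \eqref{Hk} with $k=n$. Suppose that, for some
$x,x'$ with $R(x)>0$, some $\Gamma\ge1$ and some $p_i\in[0,1]$ with sum $s$,
\[
R_Z\le\Gamma R_\emptyset\prod_{i\in Z}(1-p_i)\qquad(Z\subseteq[n]).
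\]
Let $N$ be the size of the smallest mechanism that fires at $x$, conditional on
there being one. Then, for $0<\delta<1$,
\[
P\{N\le(1-\delta)s\}\le\Gamma e^{-\delta^2s/2}.
\]
\end{theorem}

\begin{proof}
Put each $i$ in $Z$ independently with probability $\delta$. A mechanism that
fires at $x$ still fires after the factors in $Z$ are changed, provided it
involves none of them. Hence
\[
R_\emptyset\,\E\{(1-\delta)^N\}\le\E(R_Z)\le
\Gamma R_\emptyset\prod_i(1-\delta p_i)\le\Gamma R_\emptyset e^{-\delta s}.
\]
Now use Markov's inequality and
$\delta+(1-\delta)\log(1-\delta)\ge\delta^2/2$.
\end{proof}

\section{Explanations of least order}
\label{constr}

In this section $x\in\{0,1\}^n$ and $z_i=1-x_i$, so that \eqref{M} reads
$M_p=\prod_i(1-p_iz_i)$. All mixtures are finite. For a vector $b$ we write
$b^G=\prod_{i\in G}b_i$ and $b(G)=\sum_{i\in G}b_i$.

\subsection{Unrestricted mechanisms}

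\begin{theorem}\label{free}
$M_p$ is a mixture of functions of width at most $\lceil s\rceil$.
\end{theorem}

\begin{proof}
By a {\em conjunction\/} we mean a non-empty product of some of the $x_i$ and
$z_i$. Write $s=m+a$, with $m$ an integer and $0<a\le1$. We claim that $M_p$ is
a mixture of functions
\begin{equation}\label{carry}
(1-g_1)\cdots(1-g_m)(1-ag),
\end{equation}
where $g_1,\dots,g_m,g$ are conjunctions. The theorem follows from this.
Indeed, $1-ag$ is a mixture of $1$ and $1-g$, and the vanishing of a
conjunction is always guaranteed by the value of a single variable. So
\eqref{carry} is a mixture of functions of width at most $m+1=\lceil s\rceil$.

The claim is clear for $n=1$. For the inductive step, multiply \eqref{carry} by
$1-bz$, where $z=z_{n+1}$ and $b=p_{n+1}$. If $a+b\le1$, then
\[
(1-ag)(1-bz)=1-\{bz+a(1-b)g+ab\,g(1-z)\}.
\]
The three coefficients in braces sum to $a+b$. So this is a mixture of
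functions $1-(a+b)g'$, with $g'$ a conjunction.

If $a+b>1$, put $a'=a+b-1$. When $a=1$ or $b=1$ the product already has the
required form. Otherwise $a'<1$, and
\begin{align*}
(1-ag)(1-bz)={}&\frac{1-a}{1-a'}\,(1-z)(1-a'g)
+\frac{a(1-b)}{1-a'}\,(1-g)(1-a'z)\\
&+\frac{(1-a)(1-b)}{1-a'}\,\{1-g(1-z)\}(1-a'z),
\end{align*}
as one checks at the four values of $(g,z)$. The three weights sum to $1$, so
the claim holds with $(m+1,a')$ in place of $(m,a)$.
\end{proof}

\subsection{From risk differences to monotone mechanisms}

The functions just constructed need not be monotone, and the monotone case
requires a different approach. We decompose each risk difference
\[
\Delta_jM:=M|_{x_j=1}-M|_{x_j=0}
\]
separately, and find conditions under which the $n$ decompositions can be
assembled into a single population.

For this purpose, treat $x_1,\dots,x_n,z_1,\dots,z_n$ as $2n$ unrelated
indeterminates. A {\em form\/} is a polynomial
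\[
P=\sum_{B\cap F=\emptyset}P(B,F)\,x^Bz^F,\qquad P(B,F)\ge0.
\]
Its {\em degree\/} is the largest $|B|$ that occurs, with no restriction on
$|F|$. It {\em represents\/} the function obtained by putting $z_i=1-x_i$. We
write $P[x_i]$ for the coefficient of $x_i$, which is a form in the remaining
indeterminates, and similarly $P[z_i]$ and $P[x_iz_j]$. The relation
$P\succeq Q$ means that $P-Q$ has non-negative coefficients.

\begin{definition}
An {\em ordered system\/} for $M$ is a sequence of forms $P_1,\dots,P_n$ such
that $P_j$ is free of $x_j,z_j$ and represents $\Delta_jM$, and such that, for
all $i<j$ and $h\notin\{i,j\}$,
\begin{align}
P_h[x_iz_j]&\succeq P_h[z_ix_j],\label{O1}\\
P_i[z_j]&\succeq P_j[z_i],\label{O2}\\
P_i[x_j]&\succeq P_j[x_i].\label{O3}
\end{align}
Its degree is the largest degree of the $P_j$.
\end{definition}

The following lemma uses only \eqref{O1} and \eqref{O2}. Property \eqref{O3} is
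needed to maintain them in the induction of \S\,\ref{lower}.

\begin{lemma}\label{assemble}
If $M:\{0,1\}^n\to[0,1]$ has an ordered system of degree at most $m$, then $M$
is a mixture of non-decreasing functions of width at most $m+1$.
\end{lemma}

\begin{proof}
Introducing the coordinates of $x$ one at a time, we have
\begin{align*}
M(x)-M(0)&=\sum_hx_h\,\Delta_hM(x_1,\dots,x_{h-1},0,\dots,0)\\
&=\sum_h\ \sum_{B\subseteq[h-1],\,F}P_h(B,F)\,x^{B+h}z^{F\cap[h-1]}.
\end{align*}
Index the terms by $K=B+h$ and $D=K\cup F$, so that $h=\max K$, and write
$\omega_D(K):=P_h(K-h,D\setminus K)$. Let $D_x=\{i\in D:x_i=1\}$. The monomial
$x^Kz^{F\cap[h-1]}$ equals $1$ exactly when $K$ consists of the $|K|$ smallest
elements of $D_x$. Therefore
\begin{equation}\label{gsum}
M=M(0)+\sum_{D\subseteq[n]}\ \sum_{l=1}^{m+1}g_{D,l},
\end{equation}
where $g_{D,l}(x)$ is the value of $\omega_D$ at the set of the $l$ smallest
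elements of $D_x$, and is $0$ if $|D_x|<l$.

We show that $g_{D,l}$ is non-decreasing. Let $i<j$ be consecutive elements of
$D$, with $j\in K$ and $i\notin K$. Then
\begin{equation}\label{shift}
\omega_D(K-j+i)\ge\omega_D(K).
\end{equation}
If $j\ne\max K$, this follows from \eqref{O1} with $h=\max K$. If $j=\max K$,
then $i=\max(K-j+i)$, and it follows from \eqref{O2}. Now suppose $|D_x|\ge l$,
and increase $x$. For each $r\le l$, the $r$th smallest element of $D_x$ can
only move down. Moving the first element to its new position, then the second,
and so on, effects the change by steps of the kind in \eqref{shift}. So
$g_{D,l}$ does not decrease. If $|D_x|<l$ the same is true, since
$g_{D,l}\ge0$.

For $t\ge0$, the indicator of $\{g_{D,l}>t\}$ is thus non-decreasing. It has
width at most $l$, because $g_{D,l}(x)$ is unchanged when all coordinates other
than the $l$ smallest elements of $D_x$ are set to $0$. Integrating over $t$,
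we find from \eqref{gsum} that $M-M(0)$ is a non-negative combination of
non-constant, non-decreasing functions of width at most $m+1$. Evaluation at
$x=(1,\dots,1)$ shows that the coefficients sum to $M(1)-M(0)$. Give weight
$M(0)$ to the constant function $1$, and weight $1-M(1)$ to the constant
function $0$.
\end{proof}

\subsection{Lowering the degree}
\label{lower}

We shall start from $M=x_1\cdots x_n$ and weaken the factors in stages,
lowering the degree by one at each stage. Multiplying $p_i$ by $a_i=1-b_i$
amounts to substituting $b_i+a_ix_i$ for $x_i$. We first describe what is to
be done with a monomial $x^B$ under this substitution.

Fix an integer $l\ge1$ and numbers $0\le b_1\le\dots\le b_n<1$, and put
$a_i=1-b_i$. Call $B$ {\em admissible\/} if either $|B|<l$, or $|B|=l$ and
$b(B)\ge1$. Put $\theta_B=0$ in the first case and $\theta_B=1/b(B)$ in the
second, and define
\begin{equation}\label{Q}
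Q_B:=\prod_{i\in B}(x_i+b_iz_i)+\theta_B\sum_{r\in B}b_r(1-x_r-z_r)\,x^{B-r}.
\end{equation}
When $|B|=l$ the term $x^B$ cancels, leaving
\begin{equation}\label{Qtop}
Q_B=\theta_B\sum_{r\in B}b_rx^{B-r}+(1-\theta_B)\sum_{r\in B}b_rz_rx^{B-r}
+\sum_{G\subseteq B,\,|G|\ge2}b^Gz^Gx^{B\setminus G}.
\end{equation}

\begin{lemma}\label{kernel}
Let $B$ be admissible.
\begin{enumerate}
\item[(i)] $Q_B$ is a form of degree at most $l-1$ representing
$\prod_{i\in B}(b_i+a_ix_i)$. It is divisible by $x_i$ if $i\in B$ and $b_i=0$.
\item[(ii)] If $i<j$ both belong to $B$, then $Q_B[x_iz_j]\succeq Q_B[z_ix_j]$.
\item[(iii)] If $i<j$ lie outside a set $A$, and $A+i$ and $A+j$ are
admissible, then
\[
a_iQ_{A+j}[x_j]\succeq a_jQ_{A+i}[x_i],\qquad
a_iQ_{A+j}[z_j]\succeq a_jQ_{A+i}[z_i],
\]
with equality if $b_i=b_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The second term of \eqref{Q} vanishes when $z=1-x$, and then
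$x_i+b_iz_i=b_i+a_ix_i$. The other statements can be read from \eqref{Q} and
\eqref{Qtop}, since $0\le\theta_B\le1$.

(ii) For a set $A$ and $\theta\in[0,1]$, define the form
\[
N_A(\theta):=(1-\theta)x^A+\sum_{\emptyset\ne G\subseteq A}b^Gz^Gx^{A\setminus G}.
\]
With $A=B-i-j$, the two sides are $b_jN_A(\theta_B)$ and $b_iN_A(\theta_B)$.

(iii) We have $Q_{A+j}[z_j]=b_jN_A(\theta_{A+j})$, and likewise for $i$. Since
$a_ib_j\ge a_jb_i$ and $\theta_{A+j}\le\theta_{A+i}$, the second inequality
follows. If $|A|+1<l$, the first reads $a_iQ_A\succeq a_jQ_A$, which is true.
If $|A|+1=l$, put $u=b(A+j)$ and $v=b(A+i)$, so that $u\ge v\ge1$ and
$u-v=a_i-a_j$. By \eqref{Qtop},
\[
Q_{A+j}[x_j]=\frac1u\sum_{r\in A}b_rx^{A-r}
+\Big(1-\frac1u\Big)\sum_{r\in A}b_rz_rx^{A-r}
+\sum_{G\subseteq A,\,|G|\ge2}b^Gz^Gx^{A\setminus G},
\]
and $Q_{A+i}[x_i]$ is the same expression with $v$ for $u$. We therefore need
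\[
a_i/u\ge a_j/v,\qquad a_i(1-1/u)\ge a_j(1-1/v),\qquad a_i\ge a_j.
\]
The last two are immediate, and the first holds because
$a_iv-a_ju=(a_i-a_j)(v-a_j)\ge0$. If $b_i=b_j$, all these comparisons are
equalities.
\end{proof}

\begin{theorem}\label{mono}
$M_p$ is a mixture of non-decreasing functions of width at most
$1+\lceil s-p_{\min}\rceil$.
\end{theorem}

\begin{proof}
Number the factors so that $p_1\ge\dots\ge p_n$, and let
$m=\lceil s-p_n\rceil\le n-1$. For $1\le\gamma\le1/p_n$ put
\[
t_i(\gamma)=\min(1,\gamma p_i),\qquad\phi(\gamma)=\sum_{i<n}t_i(\gamma).
\]
The function $\phi$ is continuous and non-decreasing, with $\phi(1)\le m$ and
$\phi(1/p_n)=n-1$. For $l=m,\dots,n-1$, let $\gamma_l$ be the largest solution
of $\phi(\gamma)=l$. We shall prove by downward induction on $l$ that, with
$t=t(\gamma_l)$, the function $M_t$ has an ordered system of degree at most $l$
in which
\begin{equation}\label{div}
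x_i\mbox{ divides }P_j\mbox{ whenever }t_i=1\mbox{ and }j\ne i.
\end{equation}
This suffices. For $t=t(\gamma_m)$, Lemma~\ref{assemble} then expresses $M_t$
as a mixture of the required kind. Fixing each $x_i$ at $1$, independently with
probability $1-p_i/t_i$, turns $M_t$ into $M_p$ on average. It preserves
monotonicity and does not increase width.

For $l=n-1$ we have $t=(1,\dots,1)$, and we take $P_j=x^{[n]-j}$. Now let
$l>m$, let $(P_j)$ be the system for $t=t(\gamma_l)$, and let
$t'=t(\gamma_{l-1})$. Define
\[
a_i:=t_i'/t_i=\max(\gamma_{l-1}/\gamma_l,\ t_i'),\qquad b_i:=1-a_i.
\]
Then $0\le b_1\le\dots\le b_n<1$. Let $J=\{i:\gamma_lp_i>1\}$. This set does not
contain $n$. We have $t_i=1$ for $i\in J$, and $b_i=b_n$ for $i\notin J$.

\medskip\noindent{\em Admissibility.} By the choice of $\gamma_l$ and
$\gamma_{l-1}$,
\[
1=\phi(\gamma_l)-\phi(\gamma_{l-1})=\sum_{i<n}t_ib_i=b(J)+(l-|J|)\,b_n.
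\]
Suppose $P_j(B,F)>0$ and $|B|=l$. By \eqref{div}, $B+j$ contains $J$, so
\[
b(B)+b_j=b(J)+(l+1-|J|)\,b_n=1+b_n.
\]
Hence $b(B)\ge1$. Every set $B$ occurring in the system is therefore
admissible.

\medskip\noindent{\em The new system.} Omitting terms with zero coefficient,
here and below, define
\begin{equation}\label{new}
P_j':=a_j\sum_{B,F}P_j(B,F)\,a^Fz^F\,Q_B.
\end{equation}
By Lemma~\ref{kernel}(i) this is a form of degree at most $l-1$, free of $x_j$
and $z_j$. If $t_i'=1$, then $t_i=1$ and $b_i=0$, so \eqref{div} is inherited.

Put $\tilde x_i=b_i+a_ix_i$, so that $1-\tilde x_i=a_i(1-x_i)$. Regarding $M_t$
as a polynomial, we have $M_{t'}(x)=M_t(\tilde x)$, and hence
$\Delta_jM_{t'}(x)=a_j(\Delta_jM_t)(\tilde x)$. The polynomials $P_j(x,1-x)$ and
$\Delta_jM_t(x)$ are affine in each variable and agree on $\{0,1\}^n$, so they
also agree at $\tilde x$. By Lemma~\ref{kernel}(i), $P_j'$ therefore represents
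$\Delta_jM_{t'}$.

\medskip\noindent{\em The order relations.} Let $i<j$ and $h\notin\{i,j\}$.
With sums over disjoint $A,F\subseteq[n]-i-j$, \eqref{new} gives
\begin{align}
P_i'[x_j]={}&\sum P_i(A+j,F)\,a^Fz^F\,a_iQ_{A+j}[x_j],\label{e3}\\
P_i'[z_j]={}&\sum P_i(A+j,F)\,a^Fz^F\,a_iQ_{A+j}[z_j]\nonumber\\
&+a_ia_j\sum P_i(A,F+j)\,a^Fz^F\,Q_A,\label{e2}\\
P_h'[x_iz_j]={}&a_h\sum P_h(A+i+j,F)\,a^Fz^F\,Q_{A+i+j}[x_iz_j]\nonumber\\
&+a_h\sum P_h(A+i,F+j)\,a^Fz^F\,a_jQ_{A+i}[x_i].\label{e1}
\end{align}
We must show that each expression dominates the one obtained by interchanging
$i$ and $j$. We compare term by term. By \eqref{O1}--\eqref{O3} for $(P_j)$,
whenever a term is present after the interchange its partner is present before
it, so all the sets involved are admissible.

For \eqref{e3}, and for the first sum in \eqref{e2}, use \eqref{O3} and
Lemma~\ref{kernel}(iii). For the second sum in \eqref{e2}, use \eqref{O2}. For
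the first sum in \eqref{e1}, use Lemma~\ref{kernel}(ii).

There remains the second sum in \eqref{e1}. If $t_i=1$, then by \eqref{div} no
monomial of $P_h$ contains $z_i$, and the interchanged sum is zero. If $t_i<1$,
then neither $i$ nor $j$ is in $J$, so $b_i=b_j$ and
$a_jQ_{A+i}[x_i]=a_iQ_{A+j}[x_j]$. The comparison then follows from \eqref{O1}.

Thus $(P_j')$ is an ordered system for $M_{t'}$, and the induction is complete.
\end{proof}

\section{Examples}
\label{examples}

\begin{ex}
Three multiplicative factors force a monotone three-way mechanism if and only
if the two largest relative risks satisfy $1/\RR_1+1/\RR_2<1$. When each of
three binary factors doubles the risk, we are on the boundary. Writing $\vee$
for OR, the construction gives
\[
(1+x_1)(1+x_2)(1+x_3)=1+(x_1\vee x_2\vee x_3)+2(x_1x_2+x_1x_3+x_2x_3).
\]
The three-way additive contrast is positive, although no mechanism on the right
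involves more than two factors.
\end{ex}

\begin{ex}
Take four binary factors with relative risks $2.5,1.25,1.25,1.25$. Then
$p=(0.6,0.2,0.2,0.2)$ and $s-p_{\min}=1$, so pairs suffice. The proof of
Theorem~\ref{mono} passes from $(1,1,1,1)$ through
$(1,\frac12,\frac12,\frac12)$ to $p$. With $i,j$ ranging over $\{2,3,4\}$, it
yields
\begin{align*}
(2+3x_1)\prod_i(4+x_i)={}&128+145x_1+15\sum_{i<j}(x_1\vee x_i\vee x_j)\\
&+2(x_1\vee x_2\vee x_3\vee x_4)+75\sum_ix_1x_i\\
&+25\sum_{i<j}x_ix_j+5(x_1x_2\vee x_1x_3\vee x_1x_4).
\end{align*}
The coefficients are proportional to the frequencies of the corresponding
response types. After any increase in one of the four relative risks, however
small, no monotone pairwise explanation exists.
\end{ex}

\begin{ex}
For the twenty-five variants of the Introduction, $p_i=0.2$, so the order is
$5$ and the monotone order is $6$. If $1.25$ is an odds ratio or a hazard
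ratio, Corollary~\ref{links} gives the same two values whenever the largest
risk is below $1/12$.

For a more polygenic illustration, consider carriers of $420$ risk variants,
each of which multiplies risk by $1.05$. Here $s=20$. By
Theorem~\ref{typical} with $\delta=3/4$, fewer than $0.4\%$ of the cases among
these carriers can be produced by a mechanism involving five or fewer of the
variants.
\end{ex}

\section{Related work}
\label{related}

The closest work is that of \citet{VR2012}. For binary factors and
deterministic potential outcomes, they give conditions under which a named set
of factors must occur together in a sufficient cause. With $k=n-1$, violation
of \eqref{t1} is their condition without monotonicity. Their conditions under
monotonicity are indexed by spanning trees, and violation of \eqref{t2} with
$k=n-1$ corresponds to a star. Their conclusion is more specific than ours,
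since it names the factors, but it needs large effects. Under a multiplicative
model with common relative risk $\RR$, their conditions for a set of $d$
factors become $\RR>d$ and, with monotonicity, $\RR>d-1$. The size of the sets
so detected does not grow with $n$, whereas the order grows linearly.

\citet{V2009} relates sufficient cause conditions to the coefficients of
log-linear and logistic models, and it is well known from this literature that
mechanistic interaction can be present without a product term.
\citet{R2013} obtains observable constraints for collections of interaction
patterns in a probabilistic framework. Noisy OR models whose mechanisms have
several causes appear in \citet{MH1997}, and \citet{PR2026} reviews the general
question of when a higher-order model can be replaced by one of lower order. We
know of no earlier determination of the order for a multiplicative model with
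an arbitrary number of factors.

Several ingredients of our arguments come from elsewhere. That interaction
allows attributable fractions to sum to more than $1$ goes back to
\citet{Rothman1976}; see also \citet{Rowe2004}. Inequality \eqref{t1} is an
averaged form of the fact that the sensitivity of a Boolean function is at most
its certificate size \citep{BW2002}. The carrying of a fractional part in
Theorem~\ref{free} is modelled on the pivotal sampling method of
\citet{DT1998}, and the sequence $\min(1,\gamma p_i)$ in Theorem~\ref{mono} on
the elimination procedure of \citet{T1996}. Those methods select a set of fixed
size with given inclusion probabilities. Used directly, they would match the
effect of removing any one factor, whereas we must match the effect of removing
every subset. Relation \eqref{shift} is the shifting property of extremal set
theory \citep{F1987}.

\section{Discussion}

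Under multiplicative risk, the main effects determine exactly how high an order
of mechanistic interaction can be inferred. That order is essentially the sum
of the attributable fractions, and does not depend on the baseline risk or on
the shapes of the dose--response curves. The assumption of monotone mechanisms,
which matters greatly when there are two factors, raises it by at most one.

The order is the smallest value consistent with the data, and the true
mechanisms may be larger. It is also relative to the chosen factors. If several
factors act through a common intermediate quantity, and the outcome depends on
that quantity crossing a threshold, they count here as acting together.

Three limitations remain. First, Theorem~\ref{main} uses the multiplicative
model up to the extreme levels of all the factors. Where this would be an
extrapolation, it should be applied to a smaller product range, or replaced by
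Theorems~\ref{tests} and \ref{typical}, to give a lower bound. Secondly, for
logistic and proportional hazards models with a common outcome we have only the
bounds of Corollary~\ref{links}.

Finally, although the tests are valid for every risk surface, they are not
complete for every one. On $\{0,1\}^3$, the surface
$R=\min(x_1+x_2+x_3,2)/2$ satisfies \eqref{t1} and \eqref{t2} with $k=1$. But
the zeros of a function of width $1$ form a subcube, and a subcube on which
$x_1+x_2+x_3\le1$ contains at most one unit vector. Under $H_1$ the values of
$1-R$ at the three unit vectors would thus sum to at most $1$, whereas they sum
to $3/2$. It would be useful to know for which further surfaces the two tests
determine the order.

\end{document}
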